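# How fast is the averaged Bellman operator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Agrawal introduced the operator $\overline L=\frac1H\sum_{h=1}^H L^h$ for average reward MDPs in which every policy visits a frequent state within $H$ steps with probability at least $p$. They stated that it contracts the span by a factor $1-p/H$. We determine its true rate. The stated contraction is false: one application need not reduce the error at all. Yet three applications always shrink the error by a factor $1-p/128$, independently of $H$, and three cannot be replaced by two. When $n\ge2$ iterates are averaged, halving the error takes $\Theta(n+H^2/n+H/p)$ Bellman evaluations in the worst case. The same analysis gives the tight bound $\Theta(H^2+H/p)$ for relaxed value iteration, improving on $O(H^2/p^2)$. In any weakly communicating MDP, two applications multiply the error by $O(\kappa/n)$, where $\kappa$ is the Bellman condition number. The speed of $\overline L$ comes from convexity: in two-player games it can be slower by a factor of order $H$.

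## 1 Introduction

Value iteration repeatedly applies the Bellman operator $L$ of a Markov Decision Process (MDP). Without discounting, $L$ is only nonexpansive, and its iterates may oscillate forever. The two standard remedies mix each iterate with the previous one (relaxation) or with the starting point (Halpern's anchoring).

Agrawal and Agrawal (2025) proposed a third. It solves the problems with horizons $1,\dots,H$, averages their values, and uses the average as the next terminal value. This is attractive for learning, because episodic Q-learning already estimates all these values. Their analysis assumes a frequent state and rests on a lemma saying that the resulting operator $\overline L$ contracts by $1-p/H$.

At that rate, halving the error would take about $H^2/p$ Bellman evaluations, although the process regenerates within $H/p$ steps on average. We ask whether the extra factor $H$ is real, and what makes $\overline L$ converge.

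**Our contributions.** We first show that $\overline L$ is not a contraction, so the contraction lemma fails as stated. We then prove that the extra factor $H$ is nevertheless absent. Three applications contract towards the bias vector at a rate independent of $H$. We also find the worst-case rate, up to constants, for every averaging window. As a by-product we obtain the tight rate of relaxed value iteration under a frequent state.

The mechanism is one-sided. Since $L$ is convex, a first round of averaging produces a vector that value iteration can hardly increase. From such a vector the iterates cannot oscillate much, and later rounds make fast progress. This argument extends to all weakly communicating MDPs. It fails for two-player games, where we show that $\overline L$ can need $\Omega(H)$ rounds to halve the error.

**Organization.** Section 2 contains the setting, the results and earlier work. Section 3 describes the iteration, and Section 4 analyzes its convergence. The appendices contain the remaining proofs.

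## 2 Our setting and main results

### 2.1 Our setting: averaged value iteration

Let $(\mathcal S,\mathcal A,P,R)$ be a finite weakly communicating MDP with optimal gain $\rho^*$ and Bellman operator
$$[Lv](s)=\max_a\{R(s,a)+P_{s,a}\cdot v\}.$$
Inequalities between vectors are coordinatewise, and scalars stand for constant vectors. Write $\mathrm{sp}(v)=\max_s v(s)-\min_s v(s)$.

The set $\mathcal V=\{w:Lw=w+\rho^*\}$ is nonempty (Puterman, 1994). Fix $V^*\in\mathcal V$. The *error* of $v$ and the averaged operator with *window* $n$ are
$$d(v)=\min_{w\in\mathcal V}\mathrm{sp}(v-w),\qquad \overline L_nv=\frac1n\sum_{h=1}^nL^hv .$$
One application of $\overline L_n$ is a *round* and costs $n$ evaluations of $L$. The *halving time* is the least $k\ge1$ such that $d(\overline L_n^{\,k}v)\le d(v)/2$ for all $v$.

The following condition is Assumption 2 of Agrawal and Agrawal (2025). When it is in force, we write $\overline L=\overline L_H$.

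**Assumption 1.** For some state $s_0$, every policy and every initial state give probability at least $p>0$ to being at $s_0$ at one of the times $1,\dots,H$.

The *Bellman condition number* $\kappa$ is the least number $\kappa\ge1$ such that
$$d(v)\le\kappa\,\mathrm{sp}(Lv-v)\quad\text{for all }v.$$
It is finite in every weakly communicating MDP (Zurek and Chen, 2026, Proposition 4.2, Definition 5.3 and Lemma G.1).

**Lemma 1.** Under Assumption 1, $d(v)=\mathrm{sp}(v-V^*)$ and $\kappa\le H/p$.

**Games.** For comparison we consider Shapley operators
$$[Lv](s)=\max_a\min_b\{R(s,a,b)+P_{s,a,b}\cdot v\}$$
for which $LV^*=V^*+\rho^*$ has a solution. Assumption 1 then refers to the MDP whose actions are the pairs $(a,b)$. Lemma 1 holds for games too.

### 2.2 Main results

**Proposition 1 (No contraction).** Let $H\ge2$. In (a) and (b), there is a deterministic MDP satisfying Assumption 1 with parameters $(H,1)$, and a vector with $d(v)=1$, such that:

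- (a) $d(\overline L_nv)=1$ for all $n\le2H-2$, and $d(\overline L_nv)\ge1-1/H$ for all $n$.
- (b) $d(\overline L^{\,2}v)\ge1-3/\sqrt H$.

Moreover:

- (c) A six-state MDP satisfying Assumption 1 with parameters $(4,1)$ has vectors $v,v'$ with $\mathrm{sp}(\overline L_nv-\overline L_nv')=\mathrm{sp}(v-v')=1$ for every $n$.

Part (a) contradicts the Span Contraction lemma in Section 3.1 of Agrawal and Agrawal (2025). Part (c) shows that no choice of window rescues the two-vector version in their Appendix A.4. Our first theorem replaces that lemma.

**Theorem 1 (Three rounds).** In every MDP satisfying Assumption 1, and for every $v$,
$$\mathrm{sp}(\overline L^{\,3}v-V^*)\le\Big(1-\frac p{128}\Big)\mathrm{sp}(v-V^*).$$

Their regret analysis uses the lemma through the geometric decay of $\mathrm{sp}(\overline L^{\,k}v-V^*)$. Theorem 1 supplies this decay. It reaches relative error $\varepsilon$ in $O(p^{-1}\log\frac1\varepsilon)$ rounds, in place of $O(Hp^{-1}\log\frac1\varepsilon)$. We make no claim about the other steps of that analysis.

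**Theorem 2 (Every window).** For $n\ge2$, the largest halving time of $\overline L_n$ over MDPs satisfying Assumption 1 is
$$\Theta\Big(1+\frac{H^2}{n^2}+\frac H{np}\Big).$$
For relaxed value iteration $v\leftarrow\frac12(v+Lv)$, it is $\Theta(H^2+H/p)$. All implied constants are absolute.

The next result needs no frequent state.

**Theorem 3 (Weakly communicating MDPs).** In every weakly communicating MDP:

- (a) For all $n$ and $v$, $\;d(\overline L_n^{\,2}v)\le 344\,\dfrac\kappa n\,d(v)$.
- (b) For $n\ge2$, the halving time of $\overline L_n$ is $O(1+\kappa^2/n^2)$. This is tight over MDPs with condition number at most $\kappa$.

Part (a) is a mean ergodic theorem with a rate. By Proposition 1(a), it fails with one round in place of two.

With a suitable window these bounds are optimal in a wider class. On every MDP, a method that only applies $L$ and forms convex combinations needs at least $\kappa/2$ evaluations to halve every error. Under Assumption 1, $\kappa$ can be of order $H/p$ (Appendix A.3). Hence $\overline L_n$ is worst-case optimal up to constants exactly when $pH\lesssim n\lesssim H/p$. This range contains the original choice $n=H$.

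**Theorem 4 (Games).** Let $H\ge20$.

- (a) In every game satisfying Assumption 1, $\;d(\overline L^{\,3}v)\le(1-2^{-16}p/H)\,d(v)$.
- (b) Some deterministic game satisfying Assumption 1 with $p=1$ has a vector $v$ with $d(v)>0$ and $d(\overline L^{\,k}v)\ge(1-44k/H)\,d(v)$ for all $k$.

For constant $p$, the worst-case halving time of $\overline L$ is therefore $\Theta(1)$ with one player and $\Theta(H)$ with two.

### 2.3 Comparison to related work

Lee and Ryu (2025) give sublinear rates for relaxed and anchored value iteration. Chen et al. (2026) show that, with a frequent state, the Bellman operator of the lazy MDP contracts in a specially constructed seminorm. Their contraction factor is exponentially close to one in the hitting time.

The closest results are those of Zurek and Chen (2026, Theorems 5.1 and 5.2). They reduce the Bellman residual by a factor $\varepsilon$ using $O(\kappa^2\log\frac1\varepsilon)$ evaluations with relaxation, and $O(\kappa\log\frac1\varepsilon)$ with restarted Halpern iteration. We improve the first bound under Assumption 1 and show that $\overline L_n$ attains the second. The general estimates behind their bounds use only nonexpansiveness. By Theorem 4(b), such estimates cannot yield Theorem 1 or Theorem 3(b).

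| Method | Frequent state | Weakly communicating |
|---|---|---|
| Relaxed value iteration (Zurek and Chen) | $O(H^2/p^2)$ | $O(\kappa^2)$ |
| Restarted Halpern (Zurek and Chen) | $O(H/p)$ | $O(\kappa)$ |
| $\overline L$, as stated by Agrawal and Agrawal | $O(H^2/p)$ | none |
| **$\overline L$ [this paper]** | $\Theta(H/p)$ | see next row |
| **$\overline L_n$, $n\ge2$ [this paper]** | $\Theta(n+H^2/n+H/p)$ | $\Theta(n+\kappa^2/n)$ |
| **Relaxed value iteration [this paper]** | $\Theta(H^2+H/p)$ | as in first row |

*Table 1: Bellman evaluations per constant-factor reduction. In the first two rows, the frequent-state entries substitute $\kappa\le H/p$.*

Iterating a convex combination of powers of a nonexpansive map goes back to Kirk (1971). The nonlinear mean ergodic theorem in Hilbert space is due to Baillon (1975).

We borrow three ideas. Recursive comparison of iterates through random walks and couplings comes from Cominetti et al. (2014) and Bravo and Cominetti (2018). Supersolutions of convex monotone maps are central to the qualitative theory of Akian and Gaubert (2003). The anchored map in the proof of Lemma 4 is that of Halpern (1967).

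## 3 The averaged iteration

### 3.1 Overview

Let $\pi_h$ be greedy for $L^{h-1}v$. Then
$$L^hv-L^hv'\le P_{\pi_h}P_{\pi_{h-1}}\cdots P_{\pi_1}(v-v').$$
The proof in Agrawal and Agrawal (2025) takes these factors in the opposite order. In that order, the $H$ products describe a single policy at times $1,\dots,H$, so their sum puts mass at least $p$ on $s_0$. In the correct order, each horizon $h$ has its own policy, which may avoid $s_0$ at time exactly $h$.

We use convexity in place of this argument:
$$L\,\overline L_nv\le\frac1n\sum_{h=1}^nL^{h+1}v=\overline L_nv+\frac{L^{n+1}v-Lv}n .$$
After one round, no coordinate can rise by more than $d(v)/n$ per step, apart from the common drift $\rho^*$. A high value at $s_0$ must therefore last for many steps, during which it lifts all other states. If the value at $s_0$ stays low, it pulls all other states down. Either way the span shrinks.

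### 3.2 Details

We center the operator by setting
$$Fx=L(V^*+x)-V^*-\rho^*.$$
From now on, $d(x)$ is the span distance from $x$ to the fixed points of $F$.

Let $U,U_1,U_2,\dots$ be independent and uniform on $\{1,\dots,n\}$. For relaxed value iteration, take them uniform on $\{0,1\}$ and put $n=2$. Define
$$\Sigma_j=U_1+\dots+U_j,\qquad \overline Fx=\mathbb E\,F^Ux,\qquad x_k=\overline F^{\,k}x_0,\qquad f_k(h)=[F^hx_k](s_0).$$
If $x_0=v-V^*$, then $x_k$ differs from $\overline L_n^{\,k}v-V^*$ by a constant. We use four elementary facts.

**(F1)** $F$ is monotone, $F(x+c)=Fx+c$, and $F0=0$. Hence $F$ and $\overline F$ are nonexpansive in sup norm and in span. They also preserve the inequalities $x\ge w$ and $x\le w$ for each fixed point $w$ of $F$.

**(F2)** For all $s$ and $x$ there are actions $a,a'$ with $P_{s,a'}\cdot x\le[Fx](s)\le P_{s,a}\cdot x$. In an MDP we may take $a'=\pi^*(s)$, where $\pi^*$ is greedy for $V^*$.

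**(F3)** In an MDP, each $F^h$ is convex, being a composition of monotone convex maps. By Jensen's inequality and induction,
$$F^h\overline F^{\,j}x\le\mathbb E\,F^{h+\Sigma_j}x.$$

**(F4)** For $n\ge2$ and $j\ge43$, $\Pr(\Sigma_j<jn/8)\le1/8$. This is Chebyshev's inequality with $\mathbb EU\ge n/4$ and $\operatorname{Var}U\le n^2/12$.

Call $x$ *$\epsilon$-excessive* if $Fx\le x+\epsilon$. In that case
$$F^tx\le F^hx+(t-h)\epsilon\qquad(t\ge h\ge0).\tag{1}$$
In an MDP, both $F$ and $\overline F$ preserve this property, by (F1) and (F3).

## 4 Convergence analysis

The upper bounds rest on three lemmas, proved in Appendix B. The first measures how quickly averaging makes a vector excessive.

**Lemma 2 (One-sided regularity).** In an MDP, for $k\ge1$, the vector $x_k$ is $\frac{d(x_0)}n$-excessive. If $n\ge2$, it is also $\frac{8\,d(x_0)}{n\sqrt k}$-excessive.

The second spreads a bound at $s_0$ to all states. It holds for games, and for any bounded law of $U$ on the nonnegative integers.

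**Lemma 3 (Propagation).** Suppose that Assumption 1 holds and $0\le x_0\le1$. Let $\eta>0$ and
$$q=\Pr\big(\Sigma_j\ge H,\ U_1,\dots,U_j\le m\big).$$
If $f_k(h)\le1-\eta$ for all $0\le k<j$ and $0\le h<m$, then $x_j\le1-\eta pq$. If $f_k(h)\ge\eta$ on that range, then $x_j\ge\eta pq$.

The third takes the place of Lemma 3 when there is no frequent state.

**Lemma 4 (Descent).** Let $u$ be $\epsilon$-excessive. Put $N=\lceil34\kappa\rceil$ and $\delta=d(u)/4+51\kappa\epsilon$. There is a fixed point $w$ of $F$ with
$$w\le u\le w+\delta+d(u),\qquad F^Nu\le w+\delta .$$

**Proof of Theorem 1.** Shift $v$, and rescale $v$ and the rewards, so that $\min x_0=0$ and $\max x_0=1$. All the vectors $F^hx_k$ then have entries in $[0,1]$. Put $\theta_k=x_k(s_0)$, so that
$$\theta_k=\frac1H\sum_{h=1}^Hf_{k-1}(h).$$

*Case 1: $\theta_1,\theta_2\le1/4$.* By Lemma 2 and (1), $f_1(h)\le f_1(h-1)+1/H$. Since $f_1\ge0$, this gives
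$$f_1(h)^2-f_1(h-1)^2\le\frac2Hf_1(h).$$
Summing, we get $f_1(h)^2\le\theta_1^2+2\theta_2\le9/16$ for $0\le h\le H$.

Apply Lemma 3 from $x_1$ with $U\equiv H$, $j=1$, $m=H$ and $\eta=1/4$. It gives $F^Hx_1\le1-p/4$. By (F1), the same bound holds for $F^tx_1$ whenever $t\ge H$. Returning to uniform $U$, (F3) yields
$$x_3\le\mathbb E\,F^{\Sigma_2}x_1\le1-\frac p4\Pr(\Sigma_2\ge H)\le1-\frac p8 .$$

*Case 2: $\theta_k>1/4$ for some $k\in\{1,2\}$.* Let $(X_t)$ follow $\pi^*$ from a state $s$, and let $\tau_i=\min\{t\ge0:X_{i+t}=s_0\}$. By (F2), the process $[F^{h-t}x_{k-1}](X_t)$, for $0\le t\le h$, is a nonnegative supermartingale. Hence
$$[F^hx_{k-1}](s)\ge\mathbb E\big[f_{k-1}(h-\tau_0);\ \tau_0<h\big].$$
Average over $h=1,\dots,H$. At most $\tau_0$ of the terms that make up $\theta_k$ are missing, so
$$x_k(s)\ge\mathbb E(\theta_k-\tau_0/H)_+ .$$
Using (F2) again, together with the Markov property,
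$$x_{k+1}(s)\ge\frac1H\sum_{i=1}^H\mathbb E\,x_k(X_i)\ge\frac1H\,\mathbb E\sum_{i=1}^H\Big(\frac14-\frac{\tau_i}H\Big)_+ .\tag{2}$$

Let $m=\lceil H/8\rceil$. By Assumption 1 applied at time $m-1$, with probability at least $p$ the chain is at $s_0$ at some time $\sigma\in[m,m+H-1]$.

On this event, consider the indices $i=\min(\sigma,H)-r$ for $0\le r<m$. They lie in $[1,H]$ and satisfy $\tau_i\le m-1+r<H/8+r$. The last sum in (2) is therefore at least
$$\sum_{r=0}^{m-1}\Big(\frac18-\frac rH\Big)\ge\frac m{16}\ge\frac H{128}.$$
Thus $x_{k+1}\ge p/128$, and so $x_3\ge p/128$.

In both cases $\mathrm{sp}(x_3)\le1-p/128$. ∎

The proofs of Theorems 2 and 3 have two phases. Lemma 2 first makes the iterate sufficiently excessive. Lemma 3 or Lemma 4 then reduces the error. Appendix B gives the details, and Appendix C treats games.

## 5 Conclusion

The averaged Bellman operator is not a span contraction. With a suitable window, its iterates nevertheless converge at the best rate available to averaging methods in every weakly communicating MDP. The cause is the convexity of the Bellman operator, and the rate deteriorates when a second player is added.

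Our results concern exact Bellman evaluations. Whether the $H$-independent number of rounds can be turned into better regret for Q-learning based on $\overline L$ is not addressed here.

## References

- P. Agrawal and S. Agrawal. Optimistic Q-learning for average reward and episodic reinforcement learning. COLT, 2025. arXiv:2407.13743.
- M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. *Nonlinear Analysis* 52, 2003.
- J.-B. Baillon. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris* 280, 1975.
- M. Bravo and R. Cominetti. Sharp convergence rates for averaged nonexpansive maps. *Israel J. Math.* 227, 2018.
- Z. Chen, Z. Chen, N. Si and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.
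- R. Cominetti, J. Soto and J. Vaisman. On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. *Israel J. Math.* 199, 2014.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* 73, 1967.
- W. A. Kirk. On successive approximations for nonexpansive mappings in Banach spaces. *Glasgow Math. J.* 12, 1971.
- J. Lee and E. K. Ryu. Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes. arXiv:2504.09913, 2025.
- M. L. Puterman. *Markov Decision Processes.* Wiley, 1994.
- M. Zurek and Y. Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.

## Appendix A Preliminaries

### A.1 Condition number: Proof of Lemma 1

Let $\alpha=\min(Fx-x)$ and $\beta=\max(Fx-x)$. Looking at a maximizer and a minimizer of $x$ shows that $\alpha\le0\le\beta$. By (F2), there are stationary policies $\pi,\pi'$ with
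$$P_{\pi'}x-\beta\le x\le P_\pi x-\alpha.$$
Every policy reaches $s_0$ in expected time at most $H/p$. Optional stopping gives
$$x(s_0)-\beta H/p\le x\le x(s_0)-\alpha H/p.$$
So $\mathrm{sp}(x)\le(H/p)\,\mathrm{sp}(Fx-x)$. In particular, all fixed points of $F$ are constant. ∎

### A.2 Counterexamples: Proof of Proposition 1

In all examples in this paper the rewards are zero, so $V^*=0$.

**(a)** Take three components:

- a cycle $\mathbb Z_H$ with moves $i\to i+1$, where $s_0=0$;
- a state $z$ that may jump to any state of the cycle;
- a path $y_H\to\dots\to y_1\to s_0$.

Every trajectory visits $s_0$ within $H$ steps. Let $v$ be the indicator of the cycle state $H-1$.

From $z$, jumping to $-h$ reaches that state at time $h$. So $[L^hv](z)=1$ for all $h\ge1$. On the other hand, $[L^hv](y_H)=0$ for $h\le2H-2$. This proves the first claim. The mean of $\overline L_nv$ over the cycle is always $1/H$, which proves the second.

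**(b)** Let $m=\lceil\sqrt H\rceil$. Take the cycle $\mathbb Z_m$ with $s_0=0$, and states $z_0,\dots,z_{H-m}$. Each $z_i$ may jump to any state of the cycle. For $i\ge1$ it may also move to $z_{i-1}$. Every trajectory visits $s_0$ within $H$ steps.

Let $v$ be the indicator of $s_0$. As in (a), $\overline Lv=1$ at every $z_i$. Hence $[L^h\overline Lv](z_{H-m})=1$ for $h\le H-m$, and $\max\overline L^{\,2}v\ge1-m/H$. The mean of $\overline L^{\,2}v$ over the cycle is $1/m$. Its span is therefore at least
$$1-m/H-1/m\ge1-3/\sqrt H.$$

**(c)** Take the cycle $\mathbb Z_4$ with $s_0=0$, and a state $z$ that may jump to any state of the cycle. Add a state $y$ that chooses between the uniform laws on $\{0,2\}$ and on $\{1,3\}$.

Let $v=(3,2,0,2)$ and $v'=(4,2,0,2)$ on the cycle, and let both vanish at $y$ and $z$. For all $h\ge1$,
$$[L^hv](z)=3,\qquad [L^hv'](z)=4,\qquad [L^hv](y)=[L^hv'](y)=2 .$$
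The span of $\overline L_nv'-\overline L_nv$ is thus at least $1$. By nonexpansiveness it is exactly $1$. ∎

### A.3 A lower bound for all averaging methods

Let $r=\mathrm{sp}(Lv-v)$. If $\mathrm{sp}(y-v)\le jr$, then $\mathrm{sp}(Ly-v)\le(j+1)r$. Convex combinations preserve such bounds. So any $y$ obtained from $v$ with $m\ge1$ evaluations satisfies $d(y)\ge d(v)-mr$. If the error is halved for every $v$, then $d(v)\le2mr$ for every $v$, that is, $\kappa\le2m$.

Two examples show that $\kappa$ can be of order $H/p$.

- For $p\le1/2$, use the *two-state chain*. Here $s_0$ is absorbing, and the other state stays put with probability $\gamma=(1-p)^{1/H}$. Then $\kappa=1/(1-\gamma)\ge H/(2p)$.
- For $p>1/2$, use a path of length $H$ into an absorbing $s_0$. Taking $v$ to be the distance to $s_0$ gives $\kappa\ge H\ge H/(2p)$.

## Appendix B Missing proofs from Section 4

### B.1 One-sided regularity: Proof of Lemma 2

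Write $d=d(x_0)$ and $c_k(\ell)=\max(F^\ell x_k-x_k)$. Choose a fixed point $w$ with $w\le x_0\le w+d$. By (F1), every $F^\ell x_k$ lies in the same order interval. Thus $c_k(\ell)\le d$. Also $c_k(0)=0$, and $c_k$ is subadditive by (F1).

Let $(U,U')$ be any coupling of two copies of $U$ such that $\ell+U-U'\ge0$. By (F3),
$$F^\ell x_{k+1}-x_{k+1}\le\mathbb E\big[F^{U'}F^{\ell+U-U'}x_k-F^{U'}x_k\big].$$
By (F1), it follows that
$$c_{k+1}(\ell)\le\mathbb E\,c_k(\ell+U-U').\tag{3}$$
Only $U-U'$ appears in (3), so we may label the support of $U$ as $\{1,\dots,n\}$. We use two couplings.

*First coupling.* Take $\ell=1$ and $U\equiv U'-1\pmod n$. Then $1+U-U'$ equals $n$ with probability $1/n$, and equals $0$ otherwise. Hence
$$c_{k+1}(1)\le c_k(n)/n\le d/n.\tag{4}$$
This is the first claim.

*Second coupling.* Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Obtain $U$ from $U'$ by exchanging $i$ and $i+m$ for each $i\le m$. This coupling is admissible whenever $\ell$ is a positive multiple of $m$.

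Let $Z$ be the lazy walk that starts at $2$, steps up or down with probability $m/n\ge1/3$ each, and is absorbed at $0$. Iterating (3) gives
$$c_k(2m)\le d\,\Pr(Z_k\ne0).$$
Put $B=\lceil\sqrt k\rceil+1$. The walk reaches $B$ before $0$ with probability $2/B$. Its expected time to reach $\{0,B\}$ is at most $3(B-2)\le3\sqrt k$. By Markov's inequality, $\Pr(Z_k\neq0)\le5/\sqrt k$, and so $c_k(2m)\le5d/\sqrt k$.

*Induction.* We show that $c_k(1)\le8d/(n\sqrt k)$. For $k\le64$ this follows from (4).

Assume it holds for some $k\ge64$. If $n$ is even, then $c_k(n)=c_k(2m)$. If $n$ is odd, then $n\ge3$ and $c_k(n)\le c_k(2m)+c_k(1)$. In both cases (4) gives
$$c_{k+1}(1)\le\frac{(5+8/3)\,d}{n\sqrt k}\le\frac{8d}{n\sqrt{k+1}}.\qquad∎$$

### B.2 Propagation: Proof of Lemma 3

Start at a state $s$ and run $j$ rounds. Round $i$ lasts $U_i$ steps, and its length is revealed when it begins. At a state $s'$ in round $i$ with $h$ steps left, set
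$$Y=[F^hx_{j-i}](s').$$
Before the first length is revealed, set $Y=x_j(s)$.

Revealing a length preserves the conditional mean of $Y$, because $x_{k+1}=\mathbb EF^Ux_k$. When $h\ge1$, play the action given by the upper inequality in (F2) for the vector $F^{h-1}x_{j-i}$. Then $Y$ is a submartingale with values in $[0,1]$.

Stop at the first arrival at $s_0$ with fewer than $m$ steps left in the round, or at the end if there is no such arrival. Conditionally on all the lengths, the trajectory follows a nonstationary policy. By Assumption 1, such an arrival occurs with probability at least $pq$. At that arrival $Y\le1-\eta$. Optional stopping gives $x_j(s)\le1-\eta pq$.

For the second claim, use the lower inequality in (F2), which makes $Y$ a supermartingale. ∎

### B.3 Descent: Proof of Lemma 4

Write $d=d(u)$ and $\lambda=1/(16\kappa)$, and define
$$Gy=\lambda u+(1-\lambda)Fy.$$
Choose a fixed point $w_0$ of $F$ with $w_0\le u\le w_0+d$. The map $G$ is monotone, preserves this order interval, and is a $(1-\lambda)$-contraction in sup norm. Let $z$ be its fixed point, which lies in the interval.

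*The point $z$ is close to a fixed point of $F$.* We have $Fz-z=\lambda(Fz-u)$, which has span at most $2\lambda d$. By the definition of $\kappa$, some fixed point $w_1$ of $F$ satisfies
$$w_1\le z\le w_1+d/8.$$

*Lower bound on $u$.* Since $Fu\le u+\epsilon$,
$$G(u+\epsilon/\lambda)\le u+(1-\lambda^2)\epsilon/\lambda\le u+\epsilon/\lambda.$$
Iterating $G$ gives $z\le u+16\kappa\epsilon$. So $w=w_1-16\kappa\epsilon$ satisfies $w\le u$.

*Upper bounds.* The vectors $u_t=F^tu-t\epsilon$ decrease in $t$, by (1). Therefore
$$Gu_t=\lambda u+(1-\lambda)(u_{t+1}+\epsilon)\ge u_{t+1}.$$
By induction,
$$u_N\le G^Nu\le z+e^{-\lambda N}d\le z+d/8.$$
As $N\le35\kappa$, we obtain
$$F^Nu\le w_1+d/4+35\kappa\epsilon=w+\delta .$$
Finally, $u\le z+d\le w+\delta+d$. ∎

### B.4 Proof of Theorem 2

**Upper bound for $n\le H$.** Let $j=43\lceil H/n\rceil$, so that $8H\le jn\le86H$. By (F4), $\Pr(\Sigma_j<H)\le1/8$.

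*Claim.* If $x_0$ is $\epsilon$-excessive with $\epsilon\le\mathrm{sp}(x_0)/(688H)$, then
$$\mathrm{sp}(x_{3j})\le(1-p/10)\,\mathrm{sp}(x_0).$$

To prove it, normalize so that $\min x_0=0$ and $\max x_0=1$. Then $jn\epsilon\le1/8$. Every $x_k$ is $\epsilon$-excessive, so $x_{k+1}\le x_k+n\epsilon$. Let $\theta=x_{2j}(s_0)$.

Suppose first that $\theta\le1/2$. For $2j\le k<3j$ and $h<n$,
$$f_k(h)\le\theta+jn\epsilon\le5/8.$$
Lemma 3, started from $x_{2j}$ with $m=n$, gives $x_{3j}\le1-\frac38\cdot\frac78p$.

Suppose instead that $\theta>1/2$, and let $k<j$ and $h<n$. By (F3) and (1),
$$\theta\le\mathbb E\,f_k(\Sigma_{2j-k})\le f_k(h)+2jn\epsilon+\Pr(\Sigma_{2j-k}<h)\le f_k(h)+\frac38 .$$
So $f_k(h)\ge1/8$. Lemma 3 gives $x_j\ge7p/64$, and hence $x_{3j}\ge p/10$. This proves the claim.

Now start from any vector, with error $d$. By Lemma 2, after $O(H^2/n^2)$ rounds all iterates are $d/(1376H)$-excessive. From then on, the claim applies whenever the error is still at least $d/2$. Thus $\lceil7/p\rceil$ blocks of $3j$ rounds halve the error. The total number of rounds is $O(H^2/n^2+H/(np))$.

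**Upper bound for $n>H$.** Assumption 1 also holds with parameters $(n,p')$, where
$$p'=1-(1-p)^{\lfloor n/H\rfloor}\ge1-e^{-np/(2H)}.$$
Hence $1/p'\le1+2H/(np)$. The previous case gives a halving time of $O(1/p')$.

**Lower bounds.** The halving time is at least $1$.

For the term $H^2/n^2$ we may assume $H\ge6$. On the cycle $\mathbb Z_H$, take $v(s)=\cos(2\pi s/H)$, which has span at most $2$. Each round shifts the phase and multiplies the amplitude by
$$\mu=\big|\mathbb Ee^{2\pi iU/H}\big|\ge1-\frac{2\pi^2\operatorname{Var}U}{H^2}\ge1-\frac{2n^2}{H^2}.$$
After $k$ rounds the span is at least $2\mu^k\cos(\pi/H)\ge\sqrt3\,\mu^k$. Halving requires $\mu^k\le1/\sqrt3$, and hence $k\ge H^2/(5n^2)$.

For $p\le1/2$, the two-state chain of Appendix A.3 retains a fraction at least $(1-p)^{kn/H}$ of its error after $k$ rounds. Halving requires $k\ge H/(2np)$. For $p>1/2$ no further example is needed, since $H/(np)\le1+H^2/n^2$.

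Every step above also applies when $U$ is uniform on $\{0,1\}$ and $n=2$. This proves the statement on relaxed value iteration. ∎

### B.5 Proof of Theorem 3

Write $d=d(x_0)$ and $N=\lceil34\kappa\rceil$.

**(a)** By Lemma 2, $u=x_1$ is $\epsilon$-excessive with $\epsilon=d/n$. So are the vectors $u_i=F^{iN}u$. Lemma 4 gives $d(u_{i+1})\le d(u_i)/4+51\kappa\epsilon$, and therefore
$$d(u_i)\le D_i:=4^{-i}d+68\kappa\epsilon .$$
Choose fixed points $w_i$ with $w_i\le u_i\le w_i+D_i$.

Let $1\le t\le n$ and $i=\lfloor t/N\rfloor$. By (F1), both $F^tu$ and $u_n$ lie between $w_i$ and $w_i+D_i$. Hence
$$\mathrm{sp}(F^tu-w_n)\le2D_i+D_n\le3D_i.$$
Averaging over $t$ gives
$$d(x_2)\le\frac3n\cdot\frac43Nd+204\kappa\epsilon\le344\,\frac\kappa n\,d .$$

**(b)** Let $k=\lceil(3264\kappa/n)^2\rceil$. By Lemma 2, $u=x_k$ is $\epsilon$-excessive with $51\kappa\epsilon\le d/8$. Take $w$ and $\delta\le3d/8$ from Lemma 4. Then $F^tu\le w+\delta$ for $t\ge N$, and $F^tu\le w+\delta+d$ for all $t$.

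Let $j=\max(43,\lceil8N/n\rceil)$. By (F1), (F3) and (F4),
$$w\le\overline F^{\,j}u\le\mathbb E\,F^{\Sigma_j}u\le w+\delta+d\Pr(\Sigma_j<N)\le w+\frac d2 .$$
The number of rounds used is $k+j=O(1+\kappa^2/n^2)$.

For tightness, use the cycle of Appendix B.4 with length $\lfloor\kappa\rfloor$. Its condition number is at most $\kappa$, by Lemma 1. ∎

## Appendix C Games: Proof of Theorem 4

### C.1 Upper bound

Normalize so that $\min x_0=0$ and $\max x_0=1$. Let $\Sigma'_l=U_1'+\dots+U_l'$ be built from an independent copy of the sequence $(U_i)$. We claim that for all $h,t,k,l\ge0$,
$$\|F^hx_k-F^tx_l\|_\infty\le1-\Pr(h+\Sigma_k=t+\Sigma'_l).\tag{5}$$

Use induction on $k+l$. By symmetry assume $h\ge t$. By nonexpansiveness we may then subtract $t$ from both exponents and assume $t=0$.

- If $l\ge1$, write $x_l=\mathbb EF^{U'}x_{l-1}$, and apply the triangle inequality and the induction hypothesis.
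- If $l=0$, then either $h=k=0$ and both sides vanish, or the probability is $0$ and the bound is trivial.

Now let $k,l\in\{1,2\}$ and $0\le h,t<3H/4$. With probability at least $2^{-8}$, both $U_2$ and $U_2'$ are at most $H/8$. Given such values, the event in (5) asks that $U_1-U_1'$ equal a fixed integer of absolute value at most $7H/8$. This has probability at least $1/(8H)$.

Put $\eta=2^{-12}/H$. By (5), the numbers $f_k(h)$ in this range differ from each other by at most $1-2\eta$. So either all of them are at most $1-\eta$, or all are at least $\eta$.

Apply Lemma 3 from $x_1$ with $j=2$ and $m=\lceil3H/4\rceil$. At least $H/4$ integers lie in $[H/2,m]$, so $q\ge1/16$. Thus $\mathrm{sp}(x_3)\le1-2^{-16}p/H$. ∎

### C.2 Lower bound

We build a game in which each averaging step restarts an oscillation at $s_0$.

**The game.** Let $m=H-10$. The states are
$$s_0,\quad g,\quad A_1,\dots,A_m,\quad B_1,\dots,B_m,\quad C_1,\dots,C_8,\quad D_1,\dots,D_8.$$
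The following table marks states as high or low at times $0\le t\le m$. Pairs of a state and a time that are not listed are unmarked.

| State | High at times | Low at times |
|---|---|---|
| $s_0$ | $1,2$ and $5,7,9,\dots$ | $3,4$ and $6,8,10,\dots$ |
| $g$ | $2,3$ and $6,8,10,\dots$ | $4,5$ and $7,9,11,\dots$ |
| $A_j$ | $t=j+2$ | $t<j$ or $t\ge j+3$ |
| $B_j$ | $t<j$ or $t\ge j+5$ | $t=j+4$ |
| $C_i$ | $i\le t\le8$ | $t<i$ or $t\ge i+12$ |
| $D_i$ | $t<i$ or $t\ge i+12$ | $i\le t\le8$ |

Let $W_t$ be the set of states marked high at time $t$, which is nonempty. Let
$$I=\{0\le t<m: s_0\in W_{t+1}\}.$$
Define $L$ by
$$\begin{aligned}
[Lx](s_0)&=\max_{t\in I}\min_{u\in W_t}x(u), & [Lx](g)&=x(s_0),\\
[Lx](A_1)&=\min\{x(s_0),x(g)\}, & [Lx](B_1)&=\max\{x(s_0),x(g)\},\\
[Lx](C_1)&=\min_{8\le j\le m}x(B_j), & [Lx](D_1)&=\max_{8\le j\le m}x(A_j),
\end{aligned}$$
and by $[Lx](Z_{j+1})=x(Z_j)$ for each letter $Z\in\{A,B,C,D\}$.

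This is a deterministic game with zero rewards. No route to $s_0$ is longer than
$$s_0\to C_8\to\dots\to C_1\to B_m\to\dots\to B_1\to g\to s_0,$$
which has $m+10=H$ steps. So Assumption 1 holds with $p=1$.

**The marks propagate.** Say that $x$ *obeys time $t$ at level $\beta>0$* if $x\ge\beta$ on the states marked high at $t$, and $x\le-\beta$ on the states marked low at $t$. We claim that if $x$ obeys time $t<m$, then $Lx$ obeys time $t+1$ at the same level.

For $g$, $A_1$, $B_1$ and the states $Z_{j+1}$, this is read directly from the table.

For $C_1$ and $D_1$ there are two ranges to check.

- If $t\le7$, then for all $j\ge8$ the state $B_j$ is high and $A_j$ is low.
- If $t\ge12$, then $B_{t-4}$ is low and $A_{t-2}$ is high.

For $s_0$, the case $t\in I$ is immediate from the definition. If $t\notin I$, we need, for each $t'\in I$, a state that is high at $t'$ and low at $t$. The following list supplies one.

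- If $t\ge t'+5$, take $B_{t-4}$.
- If $t'\ge t+3$, take $A_{t'-2}$.
- If $t,t'\ge5$, take $g$. From time $5$ on, its mark equals the mark of $s_0$ one step later.
- Otherwise $t,t'\le8$. Take $C_{t'}$ if $t'>t$, and $D_t$ if $t'<t$.

This proves the claim.

**Averaging loses little.** Let $x$ have entries in $[-1,1]$ and obey time $0$ at level $\beta$. By the claim, $L^tx$ obeys time $t$ for all $t\le m$.

The states marked at time $0$ are the $A_j,B_j,C_i,D_i$. Each carries its time-$0$ mark at all but at most $12$ of the times $1,\dots,m$. Counting the last ten steps as well, at most $22$ of the times $1,\dots,H$ are exceptional for it. At an exceptional time, its value misses the required bound by at most $2$. Therefore $\overline Lx$ obeys time $0$ at level $\beta-44/H$, as long as this number is positive.

Finally, let $v$ equal $1$ on the $B_j,D_i$, equal $-1$ on the $A_j,C_i$, and equal $0$ on $s_0,g$. Then $d(v)=2$, and $v$ obeys time $0$ at level $1$. By induction on $k$,
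$$d(\overline L^{\,k}v)\ge2\,(1-44k/H).\qquad∎$$
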